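\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\DPLL}{DPLL}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cl}{cl}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\RP}{\mathsf{RP}}

\begin{document}

\title{Conditional exponential lower bounds for DPLL and clause learning with arbitrary sound polynomial-time heuristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conditional lower bounds for DPLL with sound heuristics}
\institute{}
\maketitle

\begin{abstract}
A $\DPLL$ algorithm with cuts splits on variables and may abandon a branch without exploring it. Its heuristic is sound if, up to a small error probability, it abandons only unsatisfiable subformulas. Earlier lower bounds on satisfiable formulas restrict what the heuristic reads or how much memory it has.

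We let the heuristic be any sound randomized polynomial-time algorithm that sees the formula and the current branch. We prove that if $\NP\ne\RP$, then on infinitely many satisfiable $k$-CNF formulas with $N$ variables the algorithm makes $2^{(1-O(1/k))N}$ calls with probability at least $1/k$. The order $1/k$ is optimal and the assumption is necessary. For sound deterministic one-pass heuristics with sublinear memory the bound is unconditional.

We also allow unlimited storage of clauses over the input variables. If $\NP\ne\coNP$, then for every $\varepsilon>0$ there is $k$ such that any sound polynomial-time inference rule needs $(3/2)^{(1-\varepsilon)N}$ clauses to refute some unsatisfiable $k$-CNF formulas. This assumption is necessary as well.

\keywords{DPLL \and SAT \and cut heuristic \and clause learning \and backdoors}
\end{abstract}

\section{Introduction}

A $\DPLL$ algorithm~\cite{DP,DLL} decides satisfiability by choosing a variable and trying its two values in turn. Many backtracking algorithms also run a test at every node, such as unit propagation, Gaussian elimination or a linear or semidefinite relaxation, and cut the branch if the test refutes it. We ask how much the best polynomial-time choices and tests can save over exhaustive search.

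Without cuts, a run on an unsatisfiable formula is a tree-like resolution refutation. Pudl\'ak and Impagliazzo~\cite{PI} proved a lower bound $2^{(1-\varepsilon_k)N}$ with $\varepsilon_k\to0$ for $k$-CNF formulas in $N$ variables. The best published value is $\varepsilon_k=\widetilde O(k^{-1/3})$~\cite{BT}. Beck and Impagliazzo~\cite{BI} proved $(3/2)^{(1-\varepsilon)N}$ for general resolution. These bounds do not survive stronger tests: the formulas encode linear systems, which Gaussian elimination refutes at the root. Savings of order $1/k$ are attainable~\cite{IMP}, and this order is optimal for PPSZ with small resolution width~\cite{ST}.

On satisfiable formulas, a superpolynomial bound for all polynomial-time heuristics would imply $\mathsf P\ne\NP$. Alekhnovich, Hirsch and Itsykson~\cite{AHI} therefore studied myopic and drunken algorithms. Itsykson and Sokolov~\cite{IS} added myopic cuts, which may be unsound. Gaevoy~\cite{Gaevoy} gave the heuristics the whole formula and bounded their computational power instead. For deterministic heuristics without cuts he proved a bound $2^{N/\log^{O(1)}N}$, where on inputs of length $n$ the heuristics use $o(n/\log n)$ memory in one pass or $(1-\varepsilon)\log n$ memory in any number of passes. In a different direction, Drucker~\cite{Drucker} showed that polynomial-time 3-SAT solvers cannot guarantee success probability $2^{-N^{1-\varepsilon}}$ unless $\NP\subseteq\coNP/\mathsf{poly}$.

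\emph{Our contribution.} We treat all polynomial-time heuristics whose cuts are sound.
\begin{enumerate}
\item If $\NP\ne\RP$, then every such $\DPLL$ algorithm makes $2^{(1-O(1/k))N}$ calls, with probability at least $1/k$, on infinitely many satisfiable $k$-CNF formulas (Theorem~\ref{Main}). The heuristic may pass information down a branch, but not from one branch to another. The bound is optimal up to the constant in $O(1/k)$, and it is equivalent to $\NP\ne\RP$.
\item For the small-memory heuristics of~\cite{Gaevoy}, extended by sound cuts, the same bound holds unconditionally (Theorem~\ref{Memory}).
\item If $\NP\ne\coNP$, then passing implied clauses between branches still leaves a bound $(3/2)^{(1-\varepsilon)N}$ on unsatisfiable formulas of large constant width (Theorem~\ref{Learning}). This covers clause learning with arbitrary decisions, restarts and sound polynomial-time inference, without new variables.
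\end{enumerate}
Preprints of 2026 solve $k$-SAT in time $2^{o(N)}$ (see~\cite{MIT}; we do not use them). Under the stated assumptions, neither kind of solver can match that running time.

We build formulas that are $\NP$-hard to decide and that, when satisfiable, stay satisfiable while an opponent chooses the values of all but an $O(1/k)$ fraction of the variables. The strategy that keeps them satisfiable does not need to know a solution. A cut against this strategy therefore proves a $\coNP$-hard statement. To pass to satisfiable inputs we make the first move of the algorithm fatal, as in~\cite{Gaevoy}.

\emph{Further research.} Rules that discard satisfiable branches, such as symmetry breaking and the pure literal rule, are not sound in our sense. It is open whether the bounds extend to all such rules. We also do not know the optimal base in Theorem~\ref{Learning}.

\section{Robust formulas}

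\begin{definition}
A constraint system $\Gamma$ of size $m$ has $m$ variables with values in $\{1,2,3\}$ and a set of forbidden pairs $\{z=\alpha,\,z'=\alpha'\}$, where $z\ne z'$. Each variable occurs in at most $12$ pairs. Let $\val(\Gamma)$ be the largest fraction of the variables that can be assigned without creating a forbidden pair. We call $\Gamma$ good if $\val(\Gamma)\ge1-\eta$ and bad if $\val(\Gamma)\le1-5\eta$.
\end{definition}

The constant $\eta\le1/16$ is the inverse of an integer and is fixed by the next lemma. Throughout, $m$ is sufficiently large and $\eta m$ is an integer.

\begin{lemma}\label{PCP}
For some $\eta$ there is a polynomial-time algorithm that takes a 3-CNF formula $\psi$ and $1^m$, where $m$ exceeds a fixed polynomial in $|\psi|$, and returns a system of size $m$ that is good if $\psi$ is satisfiable and bad otherwise.
\end{lemma}
\begin{proof}
By the PCP theorem~\cite{ALMSS} in the form given in~\cite{Feige}, $\psi$ reduces to a 3-CNF formula in which every variable occurs at most five times. It is satisfiable if $\psi$ is, and otherwise every assignment falsifies a constant fraction of its clauses. As in~\cite{FGLSS}, take a variable for each clause, whose value selects a literal, and forbid complementary literals. To reach size $m$, take as many disjoint copies as fit and add unconstrained variables. This at most halves the gap. \qed
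\end{proof}

We use two standard families of expanders. Multiple edges are allowed.

\begin{lemma}[\cite{CRVW,HLW}]\label{Graphs}
For fixed $\theta\le1/2$ and all large $P$, the following graphs can be constructed in polynomial time. All their degrees are at most $\theta^{-O(1)}$.
\begin{enumerate}
\item A regular graph on $P$ vertices in which any two sets of at least $\theta P$ vertices are joined by an edge.
\item A bipartite graph with $P$ left vertices of degree $d\ge4$ and at most $\theta P$ right vertices, in which every left set $S$ of size at most $\theta^{O(1)}P$ has at least $\frac34d|S|$ neighbours.
\end{enumerate}
\end{lemma}
The first is a power of a constant-degree expander. The second is the lossless expander of~\cite{CRVW}. Its right degrees are bounded by splitting heavy vertices, which can only improve expansion.

\begin{definition}
Let $\Gamma$ have size $m$ and let $h\ge1$. The pigeon system $\Pi_h(\Gamma)$ has $P=2^hm$ pigeons and three kinds of holes: $P-m+3\eta m$ ordinary holes, one special hole for each variable of $\Gamma$, and at most $\eta m$ spare holes. Every pigeon has a list of holes. A placement of a pigeon is a hole from its list, together with a value of the variable if the hole is special. Placements of two pigeons conflict if they use the same hole or form a forbidden pair. A position is a conflict-free set of placements of distinct pigeons.
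\end{definition}

We choose the lists, independently of $\Gamma$, and an integer $s$ with $2^{-O(h)}P\le s\le\eta m/13$ so that the following holds.
\begin{itemize}
\item[(a)] Every pigeon has $d\ge4$ edges to spare holes. For $|S|\le5s$, the set $\Lambda(S)$ of spare holes adjacent to $S$ has size at least $\frac34d|S|$.
\item[(b)] Among any $\eta m$ non-spare holes and any $s$ pigeons, some hole is in the list of some pigeon.
\end{itemize}
For (a) use the second graph of Lemma~\ref{Graphs}. For (b) use the first graph on $2P$ vertices, identifying both the pigeons and the non-spare holes with sets of vertices. Every pigeon then has at most $2^{\gamma h}$ placements, for an absolute integer constant $\gamma$, and every hole is in $2^{O(h)}$ lists.

Spare holes are allocated by a closure argument from online routing~\cite{ALM}. A set $U$ of pigeons is \emph{closed} if every other pigeon has at most $d/2$ edges into $\Lambda(U)$. Let $\cl(S)$ be the smallest closed superset of $S$. It is obtained by adding violating pigeons one at a time.

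\begin{lemma}\label{Closure}
If $|S|\le2s$, then $|\cl(S)|\le2|S|$. If $U$ is closed and $|B|\le5s$, then every matching of $U$ into spare holes extends to $U\cup B$.
\end{lemma}
\begin{proof}
After $|S|+1$ additions we would have $2|S|+1\le5s$ pigeons with at most $d|S|+d(|S|+1)/2<\frac34d(2|S|+1)$ neighbours, contrary to (a). For the second claim, every $B'\subseteq B\setminus U$ has at least $(\frac34-\frac12)d|B'|\ge|B'|$ neighbours outside $\Lambda(U)$, so Hall's theorem applies. \qed
\end{proof}

\begin{definition}
Let $S$ be the set of pigeons that a position puts in spare holes. The position is light if $|S|\le s$, at most $s$ pigeons are in special holes, and the matching of $S$ extends to a matching of $\cl(S)$ into spare holes. It is safe if every set $B$ of at most $5s$ pigeons outside $S$ has at least $|B|$ vacant holes in $\Lambda(B)$. A set of placements with a conflict is neither light nor safe.
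\end{definition}

\begin{lemma}\label{Pigeons}
The system $\Pi_h(\Gamma)$ has the following properties.
\begin{enumerate}
\item If $\Gamma$ is bad, every position omits at least $\eta m$ pigeons.
\item A polynomial-time rule, independent of $\Gamma$, places any $P-m$ pigeons that arrive one by one, and keeps the position light.
\item If $\Gamma$ is good, every light position extends to a position of all pigeons in which every subset is safe.
\item The empty position is safe. Every safe position with at most $s$ pigeons is light.
\end{enumerate}
\end{lemma}
\begin{proof}
1. A position uses at most $(P-m+3\eta m)+(1-5\eta)m+\eta m=P-\eta m$ holes.

2. Maintain $S$ and a matching of $\cl(S)$. Put an arriving pigeon in a vacant ordinary hole of its list if there is one. Otherwise call it stuck, add it to $S$, extend the matching by Lemma~\ref{Closure}, and put it in its matched hole. At every moment at least $\eta m$ ordinary holes are vacant, and none of them is in the list of a stuck pigeon. By (b), fewer than $s$ pigeons ever get stuck.

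3. Take an assignment to at least $(1-\eta)m$ variables of $\Gamma$ with no forbidden pair. Delete the variables whose holes are occupied or whose values conflict with the position. There are at most $13s\le\eta m$ of them. Call the holes of the remaining variables, with their values, and all ordinary holes usable. There are at least $P+\eta m$ usable holes. Place the remaining pigeons as in part~2, with usable holes in place of ordinary ones. Again fewer than $s$ get stuck, so $|S|\le2s$ throughout. By Lemma~\ref{Closure}, the final matching of $\cl(S)$ extends to any $5s$ further pigeons. Hence every subset of the final position is safe.

4. The first claim follows from (a). For the second, $|\cl(S)\setminus S|\le s$, so Hall's theorem matches these pigeons into vacant spare holes. \qed
\end{proof}

We will encode pigeons by blocks of Boolean variables, and can afford to lose only $O(1)$ variables per block on average. An opponent may read most blocks completely, or read every block almost completely. Large $h$ protects against the first attack, but only small $h$ has few enough placements to survive the second. We use all scales at once and share the blocks between them as follows.

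Fix integers $c,\ell\ge1$. Take a forest of complete binary trees of height $\ell$ with $P_0$ leaves in total; leaves have height $0$. Attach $2c$ \emph{blocks} to every leaf, so there are $M=2cP_0$ blocks. Every root has $2c$ \emph{jobs} and every other node has $c$ jobs. There are exactly $M$ jobs.

Each block has a \emph{key}, initially $\ell$, and is initially uncommitted. To \emph{lower} an uncommitted block with key $h$ we do the following. If $h=0$, or if its ancestor of height $h-1$ has exactly $c$ blocks of key at least $h$ below it, we \emph{commit} the block to a vacant job at its ancestor of height $h$. Its key then stays $h$ forever. Otherwise we decrease its key to $h-1$.

\begin{lemma}\label{Jobs}
In any sequence of lowerings the required vacant job exists. Suppose that for every $1\le j\le\ell$ at most $4^{-j}P_0$ nodes of height $j$ have no occupied job. Then, for every $h$, at most $5\cdot2^{-h/2}M$ blocks have key at least $h$.
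\end{lemma}
\begin{proof}
The rule preserves the invariant that a node of height $h<\ell$ has at least $c$ blocks of key greater than $h$ below it. Hence at most $c$ blocks are ever sent to the jobs of a leaf. Let $v$ have height $h\ge1$. Once a child of $v$ sends a block to $v$, that child has exactly $c$ blocks of key at least $h$. So each child sends at most $c$ blocks. This suffices if $v$ is a root or only one child sends blocks. Otherwise $v$ has $2c$ blocks of key at least $h$, and by the invariant at most $c$ of them have key $h$.

For the second claim fix $1\le h\le\ell$; the case $h=0$ is trivial. Call a node rich if more than $c$ blocks below it have key at least $h$. Let $r_j$ count the rich nodes of height $j$. The parent of a rich node is rich, and a node of height $1\le j\le h$ with an occupied job has at most one rich child. Thus $r_{j-1}\le r_j+4^{-j}P_0$, while $r_h\le2^{-h}P_0$. With $i=\lceil h/2\rceil$ this gives $r_j\le2^{1-h}P_0$ for $i\le j\le h$.

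At most $2^{1-h+i}M\le3\cdot2^{-h/2}M$ blocks lie below rich nodes of height $i$. Every other block lies below a non-rich node that either has height $h$ or is a child of a rich node of height in $(i,h]$. There are at most $(2h+1)2^{-h}P_0$ such nodes. Together they have at most $(h+\frac12)2^{-h}M\le2\cdot2^{-h/2}M$ blocks of key at least $h$. \qed
\end{proof}

The following game is that of~\cite{PI}, with an efficiency requirement.

\begin{definition}
An opponent queries distinct variables one at a time. On each query a strategy either names the value (a forced move) or lets the opponent choose it (a free move). An $F$-strategy is a deterministic polynomial-time strategy that always makes $F$ free moves before the variables run out. The play ends after the $F$-th free move. A partial assignment is reachable if it occurs in some play.
\end{definition}

\begin{theorem}\label{Robust}
There is an integer $C_0\ge4$ such that for every fixed $b\ge2C_0$ the following holds, with $M=\Theta_b(m)$. A system $\Gamma$ of size $m$ can be mapped in polynomial time to a $C_0b$-CNF formula $\Phi(\Gamma)$ with $bM$ variables and $O_b(M)$ clauses, and there is a $(b-C_0)M$-strategy depending only on $b$ and $m$, such that:
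\begin{enumerate}
\item if $\Gamma$ is bad, then $\Phi(\Gamma)$ is unsatisfiable;
\item if $\Gamma$ is good, then $\Phi(\Gamma)|_\rho$ is satisfiable for every reachable $\rho$;
\item $\Phi(\Gamma)$ consists of a fixed part and, for each forbidden pair, a set of clauses that depends only on this pair, $b$ and $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $c=4(\gamma+1)$, $w_h=\lceil2^{h/4}\rceil$ and $\tau_h=8c(h+1)^2w_h$. Choose $C_0$ to be at least $2c$, at least $\tau_2$, and at least the convergent sum $\sum_{h\ge0}5\cdot2^{-h/2}\tau_{h+1}$. Define $\ell\ge2$ by $\tau_\ell\le b<\tau_{\ell+1}$. Take the forest above with $P_0=4^\ell m$, and let every block consist of $b$ Boolean variables.

\emph{Values of nodes.} For $1\le h\le\ell$ let $\Gamma_h$ consist of $4^{\ell-h}$ disjoint copies of $\Gamma$. Its size is $m_h=4^{-h}P_0$. The $2^hm_h$ nodes of height $h$ are the pigeons of $\Pi_h(\Gamma_h)$. A value of such a node is a placement or a \emph{ticket} from $\{1,\dots,\min(h,\ell-1)\}$.

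By Lemma~\ref{Graphs}, fix a graph of degree $O_b(1)$ on all nodes in which any two sets of at least $\eta m/\ell$ nodes are joined by an edge. Values of two nodes of the same height conflict if they are conflicting placements. Values of two nodes of different heights conflict if they are equal tickets and the nodes are adjacent in this graph.

A node of height $h$ has at most $2^{\gamma h}+h\le w_h^c$ values. Fix a surjection onto them from the strings of $c$ digits in $\{1,\dots,w_h\}$.

\emph{Labels of blocks.} A label of height $h\in\{0,\dots,\ell\}$ names a job at the block's ancestor of height $h$ and a digit in $\{1,\dots,w_h\}$. There are at most $2cw_h$ such labels. Give each of them a residue class modulo the largest power of two not exceeding $\tau_h$. The total density of these classes is at most $\sum_h1/(2(h+1)^2)<1$, so by Kraft's inequality they can be chosen disjoint. The label of a block is given by the class of its Hamming weight; weights in no class get an arbitrary fixed label. A block with $\tau_h$ unassigned variables can still receive every label of height at most $h$.

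\emph{The formula.} First, $\Phi(\Gamma)$ says that no two blocks name the same job. Second, for every two conflicting values of nodes $v$ and $v'$, it says that no $2c$ blocks name the first $c$ jobs of $v$ and of $v'$ with digits that spell these values. Each of these $O_b(M)$ conditions involves at most $2cb$ variables, and we write it in CNF. Property~3 is immediate.

In a satisfying assignment every job is named exactly once, because there are as many blocks as jobs. So all nodes of positive height get values, without conflicts. If $\Gamma$ is bad, then by Lemma~\ref{Pigeons} every height has a ticket that is held by at least $\eta m/\ell$ of its nodes. There are $\ell$ heights and $\ell-1$ tickets, so two heights have the same such ticket. This gives a conflict and proves property~1.

\emph{The strategy.} Suppose the queried variable is in an uncommitted block with key $h$. If the block has exactly $\tau_h$ unassigned variables, we first lower it. If it is still uncommitted, the move is free. Thus an uncommitted block with key $h$ always has at least $\tau_h$ and fewer than $\tau_{h+1}$ unassigned variables.

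When a block is committed, we choose values for all its remaining variables so that its label names its job. All queries to the block from this one on are forced to these values. For the first $c$ jobs of a node of positive height, the digits spell the value of the node. Other digits are arbitrary.

A node gets its value when its first job is occupied. The first $(2^h-1)m_h$ such nodes of height $h$ are placed by the rule of Lemma~\ref{Pigeons}(2). After that, height $h$ is \emph{exhausted}. Unless it is the last height to be exhausted, it takes the largest unused ticket not exceeding $\min(h,\ell-1)$, and all its later nodes get this ticket.

Such a ticket exists. Otherwise let $j\ge\min(h,\ell-1)$ be maximal with tickets $1,\dots,j$ used. At most $\ell-2$ tickets are in use, so $h\le j\le\ell-2$. Since ticket $j+1$ is unused, the owners of tickets $1,\dots,j$ are heights at most $j$. Together with $h$ they are $j+1$ distinct heights in $\{1,\dots,j\}$, which is impossible.

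Run the strategy until all heights are exhausted. This happens at the latest when all variables are assigned. At that moment Lemma~\ref{Jobs} applies. A block with key $h$ has fewer than $\tau_{h+1}$ variables that were not assigned by free moves. The number of free moves is therefore at least
\[
 bM-\sum_h5\cdot2^{-h/2}M\,\tau_{h+1}\ge(b-C_0)M .
\]

It remains to prove property~2. Let $\Gamma$ be good and consider any moment of this run. At heights without a ticket, complete the position by Lemma~\ref{Pigeons}(3). At the other heights give the remaining nodes the ticket of their height. No conflict arises. Now lower the uncommitted blocks until all are committed. Each gets a job of height at most its present key, so it has enough unassigned variables to receive the required label. The result satisfies $\Phi(\Gamma)$. \qed
\end{proof}

\section{DPLL with cuts}

We use a single heuristic $H$ for choosing a variable, choosing its value and cutting. It is a randomized algorithm with running time polynomial in $|\varphi|$. It receives the input formula $\varphi$, the sequence $\rho$ of assignments on the current branch, and a string $\sigma$ left by the parent call. Initially $\rho$ and $\sigma$ are empty.

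\begin{algorithm}
\caption{$\DPLL_H$}
\begin{algorithmic}[1]
\Procedure{$\DPLL_H$}{$\varphi,\rho,\sigma$}
 \If{$\varphi|_\rho$ has no clauses} \Return satisfiable \EndIf
 \If{$\varphi|_\rho$ has an empty clause} \Return unsatisfiable \EndIf
 \State $a\gets H(\varphi,\rho,\sigma)$
 \If{$a=\mathrm{cut}$} \Return unsatisfiable \EndIf
 \State $(x,\beta,\sigma')\gets a$ \Comment{$x$ is unassigned}
 \If{$\DPLL_H(\varphi,(\rho,x=\beta),\sigma')=$ satisfiable} \Return satisfiable \EndIf
 \State \Return $\DPLL_H(\varphi,(\rho,x=1-\beta),\sigma')$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{definition}
A heuristic $H$ is sound if $H(\varphi,\rho,\sigma)$ cuts with probability at most $N^{-2}$ whenever $\varphi$ has $N$ variables, $\varphi|_\rho$ is satisfiable, and $H$ can produce $\sigma$ along $\rho$. This is required on all branches, including those that the search skips because it has already found a solution.
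\end{definition}

The next lemma is the known upper bound of~\cite{IMP}, stated in this model.

\begin{lemma}\label{Upper}
There is a heuristic that never cuts and makes $O(2^{(1-1/(28k))N})$ calls in expectation on every $k$-CNF formula.
\end{lemma}
\begin{proof}
Choose a random set $R$ of $\lfloor N/(28k)\rfloor$ variables and split on all the others. Then repeatedly split on all variables of the first remaining clause. By the switching lemma~\cite{Beame}, for random $R$ and random values outside $R$ this second tree has depth at least $t$ with probability at most $(7k|R|/N)^t\le4^{-t}$. Its expected size is therefore $O(1)$. \qed
\end{proof}

\section{Lower bounds on satisfiable formulas}

Put $C=2C_0^2$. The bounds of this section are trivial for $k\le C$, so fix $k>C$. Apply Theorem~\ref{Robust} with $b=\lfloor(k-1)/C_0\rfloor$. Put $F=(b-C_0)M$ and $q=b+2$, so that $k/C_0\le q\le k/2$.

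For systems $\Gamma_1,\dots,\Gamma_q$ of size $m$ we define a $k$-CNF formula $\Theta(\Gamma_1,\dots,\Gamma_q)$. It has selector variables $y_1,\dots,y_q$ and groups $X_1,\dots,X_q$ of $M$ variables each. Indices are taken modulo $q$. The formula says that exactly one selector is true, and that if $y_j$ is true, then $X_j$ is all zeros, $X_{j+1}$ is all ones, and the other $b$ groups satisfy $\Phi(\Gamma_j)$. It has $N=q(M+1)$ variables and $O_k(N)$ clauses. For large $m$,
\begin{equation}\label{Rate}
 F-M\ge N-(C_0+4)M\ge(1-C/k)N .
\end{equation}

The \emph{$j$-th strategy} forces the selectors, $X_j$ and $X_{j+1}$ to the values required by $y_j=1$. On the other groups it follows Theorem~\ref{Robust}. It is an $F$-strategy, and we call its reachable assignments \emph{$j$-reachable}. If $\Gamma_j$ is good, they all leave $\Theta$ satisfiable.

\begin{lemma}\label{First}
For every assignment $x=\beta$ to a single variable there are indices $e\ne f$, independent of the systems, such that no solution of $\Theta$ has both $x=\beta$ and $y_e=1$, and $x=\beta$ is a forced move of the $f$-th strategy.
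\end{lemma}
\begin{proof}
For $x\in X_i$ take $(e,f)=(i-1,i)$ if $\beta=0$ and $(i,i-1)$ if $\beta=1$. For $x=y_i$ take $(i,i+1)$ if $\beta=0$ and $(i+1,i)$ if $\beta=1$. \qed
\end{proof}

\begin{theorem}\label{Main}
Assume $\NP\ne\RP$. For every $k\ge3$ and every sound polynomial-time heuristic $H$ there are, for infinitely many $N$, satisfiable $k$-CNF formulas with $N$ variables and $O_k(N)$ clauses on which $\DPLL_H$ makes at least $2^{(1-C/k)N}$ calls with probability at least $1/k$.
\end{theorem}
\begin{proof}
Suppose the conclusion fails. By~\eqref{Rate}, on every large satisfiable $\Theta$ the algorithm makes at least $2^{F-M}$ calls with probability less than $1/k$.

Let each of $\Gamma_1,\dots,\Gamma_q$ be good or bad, and consider the following polynomial-time experiment. Run $H$ at the root of $\Theta$. If it cuts, output $1$. Otherwise take $e$ and $f$ from Lemma~\ref{First} for its first move $x=\beta$. Walk down from the node $x=\beta$, letting $H$ choose the variables and the $f$-th strategy answer. Use random bits for free moves. Output $e$ if the play ends or the walk reaches a leaf that returns ``satisfiable''. Output $f$ if it first reaches a leaf that returns ``unsatisfiable''.

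Suppose that $\Gamma_j$ is the only good system. We bound the probability of the output $j$. A cut at the root, or the output $f=j$, means that $H$ cut a satisfiable subformula. This has probability at most $(N+1)/N^2$.

For the output $e=j$, fix in advance the coins of $H$ at all nodes. If $e=j$, then $\Theta|_{x=\beta}$ is unsatisfiable. So $\DPLL_H$ visits the entire subtree of this node, and the walk can output $e$ only by finishing the play. Any given node at which the play ends is reached with probability $2^{-F}$. If there are fewer than $2^{F-M}$ calls, the play therefore ends with probability at most $2^{-M}$. Altogether, for large $m$,
\[
 \Pr[\text{output}=j]\le\frac1k+2^{-M}+\frac{N+1}{N^2}<\frac{2}{3q}.
\]
Repeat the experiment $m$ times and take the most frequent output. Its frequency is at least $1/q$, so it equals $j$ with probability $2^{-\Omega_k(m)}$.

By Lemma~\ref{PCP}, we can now take any $q$ 3-CNF formulas and discard one of them so that, except with exponentially small probability, a satisfiable formula remains if there was one. Indeed, the choice matters only when exactly one is satisfiable.

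We finish by the usual pruning argument for selective sets (cf.~\cite{HJRW}). Given a 3-CNF formula $\psi$, keep a list of fewer than $q$ assignments to its first $i$ variables. Extend each in both ways to the next variable. Discard entries, applying the procedure to $q$ of the restricted formulas at a time, until fewer than $q$ remain. At the end accept if some entry satisfies $\psi$. This algorithm never accepts an unsatisfiable formula and accepts a satisfiable one with probability $1-o(1)$. Hence $\NP=\RP$. \qed
\end{proof}

\begin{corollary}
For every $k>C$, the conclusion of Theorem~\ref{Main} for all sound polynomial-time heuristics is equivalent to $\NP\ne\RP$. The term $C/k$ in it cannot be replaced by $o(1/k)$.
\end{corollary}
\begin{proof}
If $\NP=\RP$, a heuristic can choose a value that preserves satisfiability, with exponentially small error. It then makes at most $N+1$ calls with probability $1-o(1)$. The second claim follows from Lemma~\ref{Upper} and Markov's inequality. \qed
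\end{proof}

On unsatisfiable formulas the choice of variables need not be efficient at all. In particular, the next corollary bounds the size of strong backdoors~\cite{WGS} for every polynomial-time subsolver.

\begin{corollary}
Assume $\NP\ne\coNP$. Fix $k\ge3$, a propositional proof system and a polynomial $p$. For infinitely many $N$ there is an unsatisfiable $k$-CNF formula $\varphi$ in $N$ variables with the following property. If $\varphi|_\rho$ has a refutation of size at most $p(|\varphi|)$ at every leaf $\rho$ of a decision tree, then the tree has at least $2^{(1-C/k)N}$ leaves.
\end{corollary}
\begin{proof}
Take $\varphi=\Phi(\Gamma)$ with $\Gamma$ bad, and note that $F\ge(1-C/k)bM$. In a tree with fewer than $2^F$ leaves some leaf is reachable. The play leading to it, together with the refutation at that leaf, certifies that $\Gamma$ is not good. If such trees existed for all large bad systems, Lemma~\ref{PCP} would give $\NP=\coNP$. \qed
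\end{proof}

For heuristics with small memory no assumption is needed. As in~\cite{Gaevoy}, such a heuristic is deterministic and its only input is the current subformula. This is a list of clauses that keeps the order and the variable names of the original formula. An \emph{online} heuristic is told the bit length $n$ of its input and then reads it once from left to right. An \emph{offline} heuristic has one two-way input head.

\begin{theorem}\label{Memory}
Let $H$ be a sound deterministic heuristic that is online with $o(n)$ memory, or offline with $(1-\varepsilon)\log n$ binary memory cells for some $\varepsilon>0$. For every $k\ge3$ and infinitely many $N$ there is a satisfiable $k$-CNF formula in $N$ variables on which $\DPLL_H$ makes at least $2^{(1-C/k)N}$ calls.
\end{theorem}
\begin{proof}
By~\cite[Theorem~1]{Gaevoy}, such an offline heuristic has an online simulation with $O(n^{1-\varepsilon}\log^2n)$ memory. So let $H$ be online. We may assume that $H$ itself cuts every formula with an empty clause.

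For permutations $\pi,\pi'$ of $\{1,\dots,m/2\}$, let $\Gamma_{\pi,\pi'}$ have variables $u_i,v_i$ and constraints $u_i=v_{\pi(i)}$ and $u_i\ne v_{\pi'(i)}$. If $\pi=\pi'$, its value is at most $1/2$, so it is bad. If the permutations agree in at most $\eta m$ points, it is good: omit $u_i$ at these points and properly 3-colour the remaining cycles. A greedy choice gives a family $\mathcal F$ of $Q\ge(\eta m)!=2^{\Omega(m\log m)}$ permutations in which any two agree in at most $\eta m$ points.

For $a,a'\in\mathcal F^q$ let $\Theta_{a,a'}=\Theta(\Gamma_{a_1,a'_1},\dots,\Gamma_{a_q,a'_q})$. By Theorem~\ref{Robust}(3) we can write it as a first part that depends only on $a$, followed by a second part that depends only on $a'$. Its length is $O(m\log m)$. The \emph{signature} of a restriction of this formula consists of the lengths of its two parts and the configuration of $H$, including its output so far, after the first part. If two inputs have the same signature, replacing the first part of one by that of the other does not change the answer. There are at most $K=2^{o(m\log m)}$ pairs consisting of a partial assignment and a signature.

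Say that $(a,a')$ is \emph{$f$-cut} if $a_f=a'_f$ and $H$ cuts $\Theta_{a,a'}|_\rho$ for some $f$-reachable $\rho$. If all coordinates other than $f$ are fixed, at most $K$ values of $a_f=a'_f$ give an $f$-cut pair. Otherwise two values $\pi\ne\pi'$ share both $\rho$ and the signature. Then $H$ also cuts the mixed formula, which is satisfiable because $\Gamma_{\pi,\pi'}$ is good.

In particular, $H$ cuts at most $KQ^{q-1}$ formulas $\Theta_{a,a}$ at the root. So there is a set $G$ of at least $Q^q/(2K)$ tuples $a$ for which $\Theta_{a,a}$ has the same signature and the same first move. Take $e$ and $f$ from Lemma~\ref{First} for this move. By convexity, at least $Q^{q+1}/(8K^2)$ pairs in $G^2$ differ exactly in coordinate $e$. At most $KQ^q$ of them are $f$-cut. Since $Q>8K^3$, one such pair $(a,a')$ is not $f$-cut.

The only good system in $\Theta_{a,a'}$ is the $e$-th, and $H$ makes the same first move on it. So this formula is satisfiable and the first move makes it unsatisfiable. No $f$-reachable node below this move is a leaf, so there are at least $2^F$ calls. \qed
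\end{proof}

\section{Lower bounds for clause learning}

\begin{definition}
An inference rule is a deterministic algorithm $V$ that takes a CNF formula $\varphi$, clauses $D_1,\dots,D_t,E$ over its variables, and a string $w$. Its running time, $t$ and $|w|$ are bounded by a fixed polynomial in $|\varphi|$. The rule is sound if it accepts only when $\varphi\wedge D_1\wedge\dots\wedge D_t$ implies $E$. A $V$-refutation of $\varphi$ is a sequence of clauses that ends with the empty clause, in which every clause $E$ is accepted with some earlier clauses $D_1,\dots,D_t$ and some $w$.
\end{definition}

The clauses learned by a conflict-driven solver form such a refutation, whatever its decisions, restarts and deletions are. The string $w$ may be a polynomial-size proof in any fixed proof system.

The next proof uses the random restriction of~\cite{BI} and the amplification by expanders of~\cite{ABNNR}. The new difficulty is that the premises of a step may have exponentially long derivations, which a short certificate cannot contain.

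\begin{theorem}\label{Learning}
Assume $\NP\ne\coNP$. For every $\varepsilon>0$ there is $k$ such that for every sound inference rule $V$ there are, for infinitely many $N$, unsatisfiable $k$-CNF formulas in $N$ variables all of whose $V$-refutations have at least $(3/2)^{(1-\varepsilon)N}$ clauses.
\end{theorem}
\begin{proof}
We prove the bound with $2\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/2$.

\emph{The formula.} Consider $\Pi_1(\Gamma)$, with $P=2m$ pigeons. Put $K=2^\gamma$ and map $\mathbb Z_K$ onto the placements of each pigeon. Take $P$ blocks of $b$ variables, where $b$ is a large multiple of $3$ chosen below, and let $N=bP$. The double cover of the first graph of Lemma~\ref{Graphs} joins blocks to pigeons so that any $\varepsilon P$ blocks and any $s$ pigeons are joined by an edge. It is regular of a degree $g$ that depends only on $\varepsilon$.

Put $R=K^g$. The Hamming weight of a block modulo $R$ encodes one element of $\mathbb Z_K$ for each of its edges. The placement of a pigeon is given by the sum over its edges. The formula $\Psi(\Gamma)$ says that these placements do not conflict. It has width $k=2gb$ and is unsatisfiable if $\Gamma$ is bad.

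Suppose that for all large bad $\Gamma$ it has a $V$-refutation with fewer than $(3/2)^{(1-2\varepsilon)N}$ clauses. We give a polynomial-size, efficiently checkable certificate that exists for these systems and for no good system. By Lemma~\ref{PCP} this implies $\NP=\coNP$.

Given a partial assignment $\alpha$ and a clause $E$, call a variable \emph{$E$-loose} if it is not assigned by $\alpha$ and does not occur in $E$. A block is \emph{$E$-open} if it has at least $R$ such variables. Let $T(E)$ be the set of pigeons with no $E$-open neighbour. Say that $E$ \emph{fails} if some total assignment extends $\alpha$, falsifies $E$, and induces a safe position on $T(E)$.

\emph{Choosing a step.} Let $\alpha$ assign random values to a random set of $2b/3$ variables in every block. Fix a clause $E$ and a block. The probability that the block is not $E$-open and that $\alpha$ satisfies no literal of $E$ in it is at most
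\[
 \theta=(b+1)^{R+1}(2/3)^b .
\]
To see this, first make each variable $0$, $1$ or unassigned independently with probability $1/3$. There are at most $(b+1)^R$ choices for a set of fewer than $R$ loose variables. Given this set, every variable has at most two permitted outcomes. Conditioning on exactly $b/3$ unassigned variables costs a factor of at most $b+1$.

Hence the probability that $\alpha$ does not satisfy $E$ and fewer than $\varepsilon P$ blocks are $E$-open is at most $2^P\theta^{(1-\varepsilon)P}$. Choose $b\ge3R$ so large that $\theta<1$ and this is at most $(2/3)^{(1-2\varepsilon)N}$. By the union bound there is $\alpha$ such that every clause $E$ of the refutation is satisfied by $\alpha$ or has $|T(E)|<s$.

The empty clause fails, since all blocks are open for it and the empty position is safe. Let $E$ be the first failing clause of the refutation, and let $x$ witness its failure. By Lemma~\ref{Pigeons}(4), $x$ induces a light position on $T(E)$. The premises $D_1,\dots,D_t$ of $E$ do not fail.

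\emph{The certificate.} Say that $D_i$ \emph{touches} an $E$-open block if it contains an $E$-loose variable of this block. Put $L=\lceil2^b\ln(2t+2)\rceil$. The certificate consists of:
\begin{enumerate}
\item a step $(D_1,\dots,D_t,E,w)$ that $V$ accepts for $\Psi(\Gamma)$;
\item a partial assignment $\alpha$, and a total assignment $x$ that extends $\alpha$, falsifies $E$ and induces a light position on $T(E)$;
\item for each $D_i$ that touches fewer than $L$ blocks, and each $x'$ that falsifies $D_i$ and differs from $x$ only in $E$-loose variables of the touched blocks, a witness that the placements of $x'$ on $T(D_i)$ are not a safe position.
\end{enumerate}
A witness in item~3 is a conflict or a set $B$ that violates the definition of safety. There are at most $t2^{bL}$ of them, which is polynomial in $m$. Lightness is checked by bipartite matching. So the certificate can be verified in polynomial time. For the step chosen above the witnesses exist, because no $D_i$ fails.

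\emph{Good systems have no certificate.} Suppose that a good $\Gamma$ has one. By Lemma~\ref{Pigeons}(3), the position of $x$ on $T(E)$ extends to a position $Z$ of all pigeons in which every subset is safe. Every pigeon outside $T(E)$ has an edge to an $E$-open block. We can therefore prescribe weights modulo $R$ for the $E$-open blocks which, together with the values of $x$ on the other blocks, produce $Z$.

Obtain $y$ from $x$ by resampling the $E$-loose variables of each $E$-open block, independently across blocks and uniformly subject to the prescribed weight. Then $y$ satisfies $\Psi(\Gamma)$ and falsifies $E$.

If $D_i$ touches a block, then this block satisfies $D_i$ with probability at least $2^{-b}$. Indeed, after one loose variable is set to satisfy $D_i$, at least $R-1$ remain, and they can produce any weight modulo $R$. So a premise that touches at least $L$ blocks is false with probability at most $1/(2t+2)$. Fix $y$ that satisfies all such premises.

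Suppose that $y$ falsifies a premise $D_i$ that touches fewer than $L$ blocks. Let $x'$ agree with $y$ on the touched blocks and with $x$ elsewhere. Then $x'$ and $y$ differ only in $E$-loose variables of untouched $E$-open blocks. These variables do not occur in $D_i$, so $x'$ falsifies $D_i$. These blocks are $D_i$-open, so $x'$ and $y$ induce the same placements on $T(D_i)$. Those placements form a subset of $Z$ and are safe, contrary to item~3.

Thus $y$ satisfies $\Psi(\Gamma)$ and all premises and falsifies $E$. This contradicts the soundness of $V$. \qed
\end{proof}

\begin{corollary}
The conclusion of Theorem~\ref{Learning} is equivalent to $\NP\ne\coNP$.
\end{corollary}
\begin{proof}
If $\NP=\coNP$, some sound rule derives the empty clause in one step, with a certificate of unsatisfiability as $w$. \qed
\end{proof}

\end{document}
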